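# On Identifying Unreliable Sensors Without the Ground Truth or an Honest Majority: The Case of Slowly Changing Environments Calibrated Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that identify unreliable sensors without the ground truth must be told which camp is truthful, usually through the assumption of an honest majority. When sensors can change camp, this assumption may fail. We ask how long a fusion centre can follow the truth if it is calibrated once and never again, and we determine the exponent of this lifetime.

We consider $N$ binary sensors with independent noise. At any time, each is correct with probability at least $p>1/2$ or at most $1-p$. An adversary chooses the truth and may make $k$ changes of type in any $D$ consecutive rounds, where $2k/N$ is at most a fixed constant below 1. Every sensor may become a liar. As the turnover time $\tau=DN/k$ grows, there is a sharp transition, uniformly in $N$, after $\exp((1+o(1))\Lambda)$ rounds, where $\Lambda$ is explicit. Before it, a polynomial-time scheme labels almost all sensors correctly on average over time, and fuses almost as well as a majority vote of $N$ reliable sensors of accuracy $p$. After it, in the worst case, no scheme does appreciably better than a coin.

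When $N/k\to\infty$, we have $\Lambda\sim CN^2D/(8k)$ with $C=-\ln(2\sqrt{p(1-p)})$, so the exponent is *quadratic* in the number of sensors. For large $N/k$, a team of Tsetlin automata attains an exponent of the same order. We also find the lifetime exponent for rare random switching with fixed $N$, and for slowly drifting two-class models, possibly with dependent sensors, under compactness, continuity and identifiability assumptions.

**Keywords:** *Sensor Fusion, Learning Automata, Non-stationary Environments*

## 1 Introduction

Yazidi, Oommen and Goodwin [14] showed that a team of Learning Automata (LA) can separate reliable from unreliable sensors without seeing the ground truth. Each automaton compares its sensor with the majority of the others. The authors analyse a society in which truth prevails and one in which lying prevails. The automata find the same partition in both, but with opposite labels.

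This ambiguity belongs to the problem itself. Negating the truth and exchanging truth-tellers with liars leaves every reading unchanged, so one bit of information must come from outside. In a static population, that bit remains valid forever. In a real one, sensors fail, are repaired and are captured, and the society can pass from one regime to the other without notice. Can the truth still be followed, and for how long?

The closest earlier work leaves this question unanswered. Guarantees for the Dawid–Skene model [4], such as those in [7, 15], concern fixed sources and assume a bias towards the truth. Bonald and Combes [2] track drifting error rates, but require the average source to be better than chance throughout. Mazzetto et al. [9] adapt to unknown drift among sources that remain better than chance. Gradual domain adaptation uses labels only at the start, as we do. Its error bounds, proved in nonparametric settings, grow exponentially [8] or linearly [13] with the number of adaptation steps.

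We dispense with the honest majority and assume only an initial calibration and a limit on the speed of change. Our results are the following.

- The calibration lasts for $\exp((1+o(1))\Lambda)$ rounds as the turnover time grows, where $\Lambda$ is the value of an explicit shortest-path problem. A polynomial-time scheme attains this exponent (Theorem 1), and no scheme exceeds it (Theorem 2). Three sensors already give $\Lambda>0$.
- When $N/k$ is large, a team of finite automata, taught by its own fused decision, attains an exponent of the same order with $O(N)$ work per round (Theorem 3). This interleaves identification and fusion, as proposed in the conclusion of [14].
- The same all-or-nothing transition occurs in two-class models that drift slowly in a compact state space and are identifiable up to the exchange of labels. The exponent is given by a variational formula (Theorem 4).

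Several of our tools are borrowed. Losing the truth resembles a cycle slip in a phase-locked loop [12], or a logical error in a memory protected by noisy measurements [5]. Bounding a sequence estimator by its cheapest error event goes back to Forney [6]. Stitching local solutions by their signs appears in [3]. Lemma 3 uses the exhaustive sampling of [1], and Lemma 4 uses the tilting argument of [10]. To our knowledge, the lifetime laws themselves are new.

### 1.1 Paper Organization

Section 2 states the model and defines $\Lambda$. Section 3 recalls the automata that we need. Section 4 proves the matching bounds and analyses the LA team. Section 5 treats random switching and gradual drift, and Section 6 concludes. The paper is theoretical and reports no simulations.

## 2 Modeling the Problem

All binary quantities take the values $\pm1$. Fix $p\in(1/2,1)$. In round $t\ge1$, the ground truth is $T(t)$. Sensor $i$ has a *type* $\sigma_i(t)$, which is $+1$ if it is reliable and $-1$ otherwise, and an *accuracy* $p_i(t)\in[p,1]$. It reports

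$$x_i(t)=T(t)\,\sigma_i(t)\,\xi_i(t),$$

where $\xi_i(t)=1$ if $U_i(t)\le p_i(t)$, and $\xi_i(t)=-1$ otherwise. The $U_i(t)$ are independent and uniform on $[0,1]$.

The *environment* chooses the truth, the types and the accuracies of round $t$ before the $U_i(t)$ are drawn. It may use the whole past and its own randomness. A *switch* is a pair $(i,t)$ with $\sigma_i(t)\neq\sigma_i(t-1)$. The only restriction on the types is a speed limit:

*Any $D$ consecutive rounds contain at most $k$ switches.*

Here $k$ and $D$ are positive integers. A sequence of type vectors that obeys this limit is *admissible*. The *turnover time* $\tau=DN/k$ is roughly the time needed to convert every sensor.

A *scheme* knows $N,k,D,p$ and $\sigma(0)$. In each round it outputs labels $\hat\sigma(t)$ and a decision $\hat T(t)$, using the readings received so far. It never receives feedback. Our benchmark $e_N$ is the error probability of a majority vote of $N$ reliable sensors of accuracy $p$, with ties broken by a coin.

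We assume throughout that, for a fixed $\gamma\in(0,1)$,

$$2k\le(1-\gamma)N. \tag{1}$$

In particular, $\tau>2$. Some condition of this kind is necessary. If $2k\ge N$, the environment can switch either of two complementary halves in round 1, and a uniformly random truth then hides its choice forever.

Put

$$\theta=2p-1,\qquad h=\tfrac12\ln\frac p{1-p},\qquad C=\ln\cosh h=-\ln\big(2\sqrt{p(1-p)}\big).$$

If the truth is uniformly random and all accuracies equal $p$, the readings of a round have the law

$$Q_\sigma(x)=\frac{\cosh(h\,\sigma\cdot x)}{(2\cosh h)^N}=Q_{-\sigma}(x).$$

For $\sigma,\sigma'$ at Hamming distance $j$, let

$$\beta(j)=-\ln\sum_x\sqrt{Q_\sigma(x)Q_{\sigma'}(x)}.$$

Then $\beta(j)=\beta(N-j)\ge0$ and $\beta(0)=0$. The *lifetime exponent* is

$$\Lambda=D\,\Gamma,\qquad \Gamma=\min\sum_{l=0}^m\beta(j_l), \tag{2}$$

where the minimum is over all integer sequences in $[0,N]$ with $j_0=0$, $j_m=N$ and $|j_l-j_{l-1}|\le2k$.

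It is convenient to add a fictitious past. For $t\le0$, set $T(t)=1$, $\sigma(t)=\sigma(0)$ and $p_i(t)=1$, so that $x(t)=\sigma(0)$. This is a legitimate history, and the scheme knows it.

## 3 Stochastic Learning Automata

The reward-inaction automata of [14] have absorbing states, which makes them unsuitable when types change. We use the fixed-structure automaton of Tsetlin [11], with two actions and depth $d$.

Its state is a counter $z\in\{\pm\frac12,\dots,\pm(d-\frac12)\}$, and its action is the sign of $z$. A reward moves the counter one step in the direction of the current action, unless it is already at the end of its range. A penalty moves it one step in the opposite direction.

## 4 The Solution

### 4.1 Overview of Our Solution

Consider two admissible histories that start from the same types and end with opposite types. From then on they explain the same readings with opposite truths, so they must be told apart while they are separating. Their Hamming distance grows by at most $2k$ every $D$ rounds, and a round spent at distance $j$ supplies $\beta(j)$ units of evidence. Thus $\Lambda$ is the least evidence that a reversal must leave.

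We first show that better sensors cannot weaken this evidence, although the scheme does not know their accuracies.

**Lemma 1.** *Fix the truth, the types and the accuracies of round $t$. If $\sigma'$ is at Hamming distance $j$ from $\sigma(t)$, then*

$$\mathbb E\sqrt{Q_{\sigma'}(x(t))/Q_{\sigma(t)}(x(t))}\le e^{-\beta(j)}.$$

**Proof:** Let $X$ be the sum of the $\xi_i(t)$ over the sensors where $\sigma'$ and $\sigma(t)$ agree, and let $Y$ be the sum over the others. These sums are independent. The square root equals $\rho(X,Y)$, where

$$\rho(a,b)=\sqrt{\frac{\cosh h(a-b)}{\cosh h(a+b)}}=\rho(b,a).$$

We claim that

$$\Pr(Y=m)\ge e^{2hm}\Pr(Y=-m)\qquad(m>0). \tag{3}$$

A noise variable of accuracy at least $p$ is a mixture of the constant 1 and a variable of accuracy $p$. It therefore suffices to treat $Y=g+Y'$, where $g\ge0$ is an integer and $Y'$ is a sum of variables of accuracy $p$. We have $\Pr(Y'=l)=e^{hl}w(l)$, where $w$ is proportional to a binomial coefficient, is even, and is nonincreasing in $|l|$ on each parity class. Then (3) reduces to $w(m-g)\ge w(m+g)$, which holds.

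By (3), the function $a\mapsto\mathbb E\rho(a,Y)$ is a nonnegative combination of the constant $\rho(a,0)=1$, the decreasing functions $\rho(a,m)$ with $m>0$, and the functions

$$e^{hm}\rho(a,m)+e^{-hm}\rho(a,-m)=\frac{2(1+\kappa z)}{\sqrt{1+2\kappa z+z^2}},\qquad z=e^{-2ha},\quad\kappa=\cosh2hm.$$

The derivative of the last expression in $z$ has the sign of $(\kappa^2-1)z$. Hence $\mathbb E\rho(a,Y)$ is nonincreasing in $a$.

Lowering the accuracies in $X$ to $p$ makes $X$ stochastically smaller, and so cannot decrease $\mathbb E\rho(X,Y)$. By symmetry, we may then do the same for $Y$. When all accuracies equal $p$, the expectation is $e^{-\beta(j)}$, because the integrand is even in $x$. □

**Lemma 2.** *There is $c=c(p)\in(0,C/2]$ such that, with $n=\min(j,N-j)$,*

$$\max(cn,\;Cn-\ln2)\le\beta(j)\le Cn. \tag{4}$$

*The minimum in (2) is attained by an increasing sequence with $m\le N/k+1$. Moreover,*

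$$c\gamma^2N\tau/8\le\Lambda\le CN\tau, \tag{5}$$

*and $\Lambda=(1+o(1))\,CN\tau/8$ as $N/k\to\infty$.*

**Proof:** Write $Q_\sigma=(P_\sigma+P_{-\sigma})/2$, where $P_\sigma$ is the law of the readings given $T=1$. Then $\sum_x\sqrt{P_\sigma P_{\sigma'}}=e^{-Cj}$. The Cauchy–Schwarz inequality and the subadditivity of the square root give

$$e^{-Cn}\le e^{-\beta(j)}\le e^{-Cj}+e^{-C(N-j)}\le 2e^{-Cn}.$$

If $n\ge1$, multiply the readings of one sensor where $\sigma,\sigma'$ agree and one where they differ. This product has opposite means $\pm\theta^2$ under the two laws. By data processing, $\beta(j)\ge-\frac12\ln(1-\theta^4)$. Using this bound for $n\le2\ln2/C$, and $\beta(j)\ge Cn/2$ otherwise, proves (4).

In (2), we may keep only the successive record values, and then delete $j_l$ whenever $j_{l+1}-j_{l-1}\le2k$. What remains is increasing and has $m\le N/k+1$.

For such a sequence, let $n_y$ count its terms in $[y,N-y]$, where $0<y\le N/2$. Then $n_y\ge(N-2y)/(2k)-1$, and therefore

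$$\sum_l\min(j_l,N-j_l)=\int_0^{N/2}n_y\,dy\ge\frac{(N-2k)^2}{8k}.$$

For the sequence $0,2k,4k,\dots,N$, we have $n_y\le(N-2y)/(2k)+1$, so the sum is at most $N^2/(8k)+N/2$. Together with (4), these bounds give (5) and

$$\frac C8\Big(1-\frac{2k}N\Big)^2-\frac{\ln2}N\le\frac\Lambda{N\tau}\le\frac C8+\frac{Ck}{2N}.$$

This proves the last assertion. □

### 4.2 Theoretical Results for the Period in Which the Truth Can Be Kept

The scheme fits an admissible history to a sliding window of $W=M\lceil\tau\rceil$ rounds, where $M$ is a fixed positive integer. Let $\mathcal A$ be the set of admissible sequences on a window. Each has at most $k(W/D+1)\le2MN$ switches, and is determined by them and its first vector. Hence

$$\ln|\mathcal A|\le N\ln2+2MN\ln(e\tau). \tag{6}$$

Up to an additive constant, the log-likelihood of $S\in\mathcal A$ under the laws $Q$ is

$$F(S)=\sum_s g\big(S(s)\cdot x(s)\big),\qquad g(z)=\ln\cosh hz.$$

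**Lemma 3.** *Fix $p$, $M$ and $\eta>0$. For all large $\tau$, a sequence $S\in\mathcal A$ with $F(S)\ge\max_{\mathcal A}F-\eta N\tau$ can be computed in time polynomial in $N$ and $\tau$.*

**Proof:** Let $R$ and $q$ be constants, to be chosen below. Take checkpoints $s_0<\dots<s_R$, including both ends of the window, with gaps at most $2W/R$. Let $S^\circ$ be the step sequence that holds the value of $S$ at the latest checkpoint. Each switch affects at most $2W/R$ entries, and $g$ is $h$-Lipschitz. Thus

$$|F(S)-F(S^\circ)|\le8hMNW/R.$$

Call a step sequence *feasible* if it equals $S^\circ$ for some $S\in\mathcal A$. Let $n_r$ count the sensors whose value changes from $s_{r-1}$ to $s_r$. Deleting switches preserves admissibility, so feasibility depends only on $(n_1,\dots,n_R)$. It asks for switch times $t_1\le t_2\le\cdots$, with $n_r$ of them in $(s_{r-1},s_r]$ and $t_{l+k}\ge t_l+D$. Placing each as early as possible decides this question and constructs $S$.

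Let $V$ be the best feasible step sequence. Sample $q$ sensors uniformly with replacement, and let $z_s$ be $N$ times the sample mean of $V_i(s)x_i(s)$. The variance of $z_s$ is at most $N^2/q$. Hence some sample satisfies

$$\sum_s|z_s-V(s)\cdot x(s)|\le NW/\sqrt q.$$

Enumerate all $(N2^{R+1})^q$ choices of a sample and of its values at the checkpoints. For each choice, replace $g$ in round $s$ by its tangent at $z_s$. By convexity, this gives an affine function $\tilde F\le F$. For the right choice, $\tilde F(V)\ge F(V)-2hNW/\sqrt q$.

The function $\tilde F$ is additive over sensors. Dynamic programming over the sensors, with state $(n_1,\dots,n_R)\in\{0,\dots,N\}^R$, therefore maximizes it over the feasible step sequences. Keep the candidate with the largest $F$, and convert it to an admissible sequence. The total loss is at most $16hMNW/R+2hNW/\sqrt q$. This is at most $\eta N\tau$ for suitable $R,q$ depending only on $p,M,\eta$. □

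The scheme starts with the constant fit $S_0\equiv\sigma(0)$. With $u=\lceil\sqrt\eta\,\tau\rceil$, it proceeds as follows in round $t$.

1. *Identification.* Let $\hat\sigma_i(t)$ be the majority value of sensor $i$ in the last $u$ rounds of $S_{t-1}$.
2. *Fusion with inversion.* Output $\hat T(t)=\operatorname{sign}(\hat\sigma(t)\cdot x(t))$, breaking ties by a coin.
3. *Refitting.* Apply Lemma 3 to the window ending at $t$. Of the result and its negative, let $S_t$ be the one that agrees with $S_{t-1}$ in more of their shared entries.

**Theorem 1.** *Fix $p$, $\gamma$ and $\varepsilon\in(0,1)$. There are constants $M,\eta,\tau_0$ such that the following holds in every environment, whenever (1) holds and $\tau\ge\tau_0$. Over any $\lceil\tau\rceil$ consecutive rounds up to round $\exp((1-\varepsilon)\Lambda)$, the expected fraction of wrong labels is at most $\varepsilon$, and the expected fraction of wrong decisions is at most $e_N+\varepsilon$. The work per round is polynomial in $N$ and $\tau$, with a degree that depends on $p,\gamma,\varepsilon$.*

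**Proof:** Put $\delta=\varepsilon c\gamma^2/(32C)\le1/64$ and $M=\lceil20C/(c\delta)\rceil$. We choose $\eta\le\min(1,\varepsilon c\gamma^2/32)$ at the end.

For a fit $S_t$, let $j(s)$ be the Hamming distance between $S_t(s)$ and $\sigma(s)$. Define its *cost* as $K_t=\sum_s\beta(j(s))$, summed over its window. Negating the fit does not change the cost.

*Step 1: costly fits are rare.* Fix $S\in\mathcal A$, and let $j_S(s)$ be its distance from $\sigma(s)$. The environment moves before the noise is drawn. By Lemma 1, the partial products of

$$e^{\beta(j_S(s))}\sqrt{Q_{S(s)}(x(s))/Q_{\sigma(s)}(x(s))}$$

form a supermartingale with initial value 1. The true history belongs to $\mathcal A$. Hence, if $S$ is the fit and its cost is at least $y$, the full product is at least $e^{y-\eta N\tau/2}$. Markov's inequality, a union bound and (6) give, for large $\tau$,

$$\Pr(K_t\ge y)\le|\mathcal A|\,e^{\eta N\tau/2-y}\le e^{\eta N\tau-y}. \tag{7}$$

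In particular, $\mathbb EK_t\le\eta N\tau+1$.

Let $G$ be the event that $K_t<(1-\varepsilon/2)\Lambda$ for all $t\le e^{(1-\varepsilon)\Lambda}$. By (5) and (7),

$$\Pr(G^c)\le e^{\eta N\tau-\varepsilon\Lambda/2}\le e^{-\varepsilon\Lambda/4}.$$

*Step 2: on $G$, no fit reverses.* Call a round *positive* if $j(s)\le\delta N$, and *negative* if $j(s)\ge(1-\delta)N$. Suppose that a window contains both kinds. After replacing $j$ by $N-j$ if necessary, there are a positive round $s_0$ and a negative round $s_1>s_0$.

Fix a residue class modulo $D$. List $j(s_0)$, then the values $j(s)$ for $s_0<s<s_1$ in this class, and then $j(s_1)$. Both histories are admissible, so consecutive entries differ by at most $2k$. Extend the list down to 0 and up to $N$ in steps of at most $2k$.

Each end, including $j(s_0)$ or $j(s_1)$, contributes at most $\delta N/(2k)+1\le N/k$ terms of nonzero cost, each costing at most $C\delta N$. By (2), the rounds of the class cost at least $\Gamma-2C\delta N^2/k$. Summing over the $D$ classes and using (5),

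$$K_t\ge\Lambda-2C\delta N\tau\ge(1-\varepsilon/2)\Lambda.$$

This contradicts $G$.

*Step 3: on $G$, the orientation is inherited.* By (4) and (5), at most $\Lambda/(c\delta N)\le W/20$ rounds of a window are neither positive nor negative. By Step 2, exactly one of the two signs of the fit has no negative round. Call this version *correct*. It differs from the true history in at most $(\delta+1/20)NW\le NW/12$ entries.

The correct versions of consecutive fits therefore differ in at most $NW/6$ of their $N(W-1)$ shared entries, which is fewer than half. Since $S_0$ is correct, induction shows that the scheme always selects the correct version.

*Step 4: the labels.* A correct fit has no negative round, so $j(s)\le\min(j(s),N-j(s))/\delta$. Hence $\sum_sj(s)\le K_t/(c\delta)$.

Let $f(t)$ be the number of wrong labels in round $t$. A wrongly labelled sensor has either switched in one of the rounds $t-u+1,\dots,t$, or is wrong in at least half of the last $u$ rounds of $S_{t-1}$. On $G$, the second case covers at most $2K_{t-1}/(c\delta u)$ sensors. For the first case, a block of $\lceil\tau\rceil$ rounds involves at most $k(3\tau/D+1)\le4N$ switches, each counted at most $u$ times. The block average of $\mathbb Ef(t)/N$ is thus at most

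$$\frac{4u}\tau+\frac{2(\eta N\tau+1)}{c\delta uN}+e^{-\varepsilon\Lambda/4}\le\Big(4+\frac2{c\delta}\Big)\sqrt\eta+o(1), \tag{8}$$

where the last term tends to zero as $\tau\to\infty$, uniformly in $N$.

*Step 5: the decisions.* Condition on everything that precedes the noise of round $t$. If $f(t)=0$, the error probability is at most $e_N$. If $f(t)\le\theta N/4$, then $T(t)\,\hat\sigma(t)\cdot x(t)$ has mean at least $\theta N/2$. Hoeffding's inequality gives

$$\Pr(\hat T(t)\ne T(t))\le e^{-\theta^2N/8}. \tag{9}$$

Take $\zeta\in(0,\theta/4]$. Since $1\le f(t)\le\zeta N$ forces $N\ge1/\zeta$, the unconditional error probability is at most

$$e_N+e^{-\theta^2/(8\zeta)}+\frac{\mathbb Ef(t)}{\zeta N}.$$

Choose $\zeta$ so that the middle term is at most $\varepsilon/2$. Then choose $\eta$, and finally $\tau_0$, so that (8) is at most $\varepsilon\zeta/2$. □

### 4.3 Theoretical Results for the Period in Which the Truth Is Lost

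The environment can repeatedly offer the scheme two histories that end in opposite states. The current orientation is then the product of all its past choices. Recall that the *Chernoff information* of two laws is $\max_{0\le\alpha\le1}\big(-\ln\int P^{1-\alpha}P'^{\alpha}\big)$.

**Lemma 4.** *Divide time into epochs of $n$ rounds, with fair signs $\omega_1,\omega_2,\dots$. Assume the following.*

- *Given $\omega_r$, the readings of epoch $r$ have a law $P_r^{\omega_r}$ that is a product over rounds.*
- *The laws $P_r^+$ and $P_r^-$ have Chernoff information at most $I$, and their log-likelihood ratio in each round is at most $H$ in absolute value.*
- *Each sign to be guessed in epoch $r$ has the form $\omega_1\cdots\omega_{r-1}Z$. The collections consisting of $\omega_r$, the readings and the signs $Z$ of epoch $r$ are independent across epochs.*

*Then any guess made in epoch $r$ from the readings so far is wrong with probability at least*

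$$\tfrac12-\tfrac12\exp\Big(-\tfrac12(r-1)\,e^{-I-H\sqrt{2n}}\Big).$$

**Proof:** Fix an epoch. We first show that

$$\int\min(P^+,P^-)\ge\tfrac12e^{-I-H\sqrt{2n}}. \tag{10}$$

This is clear if the two laws coincide. Otherwise, the optimal $\alpha$ lies in $(0,1)$. Let $\tilde P$ be the law proportional to $(P^+)^{1-\alpha}(P^-)^\alpha$, and let $\ell=\ln(P^-/P^+)$. By the optimality of $\alpha$, the mean of $\ell$ under $\tilde P$ is zero. Since $\tilde P$ is a product law, the variance is at most $nH^2$. Thus $|\ell|\le H\sqrt{2n}$ with $\tilde P$-probability at least $1/2$. The pointwise bound $\min(P^+,P^-)\ge e^{-I-|\ell|}\tilde P$ now gives (10).

Let $\mu_l$ be the conditional mean of $\omega_l$ given the readings of epoch $l$. Then $\mathbb E|\mu_l|=1-\int\min(P_l^+,P_l^-)$. Even if everything about epoch $r$ is revealed, the conditional mean of $\omega_1\cdots\omega_{r-1}$ is $\prod_{l<r}\mu_l$. By independence, the expected product of the guess and its target is at most $\prod_{l<r}\mathbb E|\mu_l|$. Applying (10) finishes the proof. □

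**Theorem 2.** *Fix $p$, $\gamma$ and $\varepsilon\in(0,1)$. Whenever (1) holds and $\tau\ge\tau_0(p,\gamma,\varepsilon)$, there is an environment, which ignores both the readings and the scheme, with the following property. In every round $t\ge\exp((1+\varepsilon)\Lambda)$, every scheme gets the decision wrong with probability at least $1/2-\varepsilon$. The same holds for the label of each sensor.*

**Proof:** Take an optimal increasing sequence $0=j_0<\dots<j_m=N$ from Lemma 2. Partition the sensors into groups of sizes $j_l-j_{l-1}$. Split group $l$ into two parts $B_l^+$ and $B_l^-$, each of size at most $k$.

An epoch consists of $m$ phases of $D$ rounds, so its length is $n=mD\le2\tau$. In epoch $r$, the environment draws a fair sign $\omega_r$ and switches the sensors of $B_l^{\omega_r}$ at the start of phase $l$. This respects the speed limit. All accuracies equal $p$, and the truths are independent fair signs.

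The two possible histories of an epoch are at distance $j_l$ during phase $l$, and end with opposite types. Let $\sigma^\pm(t)$ be the types in epoch $r$ when all earlier signs are $+$ and $\omega_r=\pm$. Then

$$\sigma(t)=\omega_1\cdots\omega_{r-1}\,\sigma^{\omega_r}(t).$$

Put $T'(t)=\omega_1\cdots\omega_{r-1}T(t)$. These are independent fair signs, independent of the $\omega_l$, and $x_i(t)=T'(t)\sigma_i^{\omega_r}(t)\xi_i(t)$. Hence Lemma 4 applies both to $T(t)$ and to $\sigma_i(t)$, with $H=hN$.

Negating the readings on which two type vectors differ exchanges their laws $Q$. The concave function defining the Chernoff information is therefore symmetric about $\alpha=1/2$, so $I=D\sum_l\beta(j_l)=\Lambda$.

At least $t/(2\tau)-1$ epochs precede the epoch of round $t$. For $t\ge e^{(1+\varepsilon)\Lambda}$, it follows that

$$(r-1)\,e^{-I-H\sqrt{2n}}\ge\frac{e^{\varepsilon\Lambda-2hN\sqrt\tau}}{2\tau}-1.$$

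By (5), this tends to infinity with $\tau$, uniformly in $N$. □

#### 4.3.1 Remarks

1. For $N=3$ and $k=1$, formula (2) gives
$$\Lambda=-D\ln\frac{1-\theta^2+\sqrt{(1-\theta^2)(1+3\theta^2)}}2>0.$$
Three sensors thus keep the truth for a time exponential in the spacing between switches.
2. Fix $k$ and $D$. By Lemma 2 and Theorems 1 and 2, the number of sensors needed for a mission of $t$ rounds is $(1+o(1))\sqrt{8k\ln t/(CD)}$ as $t\to\infty$.
3. Theorem 2 is a worst-case statement. It uses the fact that the model allows liars to be exact mirror images of truth-tellers.

### 4.4 Construction of the Learning Automata

A much simpler scheme attains an exponent of the same order. Attach to sensor $i$ a Tsetlin automaton of depth $d$, with initial counter $z_i=\sigma_i(0)(d-\frac12)$.

1. *Actions.* The action $\hat\sigma_i=\operatorname{sign}z_i$ says whether the reading is kept or inverted.
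2. *Fusion.* The decision is $\hat T(t)=\operatorname{sign}\sum_i\hat\sigma_ix_i(t)$, with ties broken arbitrarily.
3. *Feedback.* Automaton $i$ is rewarded if $\hat\sigma_ix_i(t)=\hat T(t)$, and is penalized otherwise. Equivalently, $\hat T(t)x_i(t)$ is added to $z_i$, which is then clipped to its range.

In [14], the teacher is the majority of the raw readings. Here it is the majority *after* inversion, which can remain correct when most sensors lie.

**Theorem 3.** *There is a constant $K(p)$ such that the following holds in every environment, if $N\ge K(p)\,k$ and $d=\lfloor\theta^2\tau/128\rfloor$. With probability at least $1-t\exp(-2^{-15}\theta^5N\tau)$, at most $\theta N/4$ labels are wrong in each of the first $t$ rounds. Moreover,*

$$\Pr(\hat T(t)\neq T(t))\le e^{-\theta^2N/8}+t\exp(-2^{-15}\theta^5N\tau).$$

**Proof:** Call a round *safe* if at most $\theta N/4$ labels are wrong in it. The fictitious rounds are safe and correctly decided. Put $L=\lceil4d/\theta\rceil$. Both $N$ and $\tau$ are at least $K(p)$. For large $K(p)$, we therefore have $d\ge\theta^2\tau/256$, $L\le\theta\tau/16$ and $k\le\theta N/16$. At most $k(L/D+1)\le\theta N/8$ sensors change type between rounds $t-L$ and $t$.

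Let $X_t$ be the event that at least $\theta d/8$ of the $L$ rounds before $t$ are safe but wrongly decided. By (9), successive conditioning and a union bound,

$$\Pr(X_t)\le2^Le^{-\theta^3Nd/64}.$$

Let $\xi_i^0(s)\le\xi_i(s)$ be the noise obtained from $U_i(s)$ with accuracy $p$. Call sensor $i$ *unlucky* if $\sum_{s=t-u}^{t-1}\xi_i^0(s)\le\theta u/2$ for some $u\in[d,L]$. These events are independent across sensors, and each has probability at most $Le^{-\theta^2d/8}$. The event $Y_t$ that at least $\theta N/8$ sensors are unlucky therefore satisfies

$$\Pr(Y_t)\le(2L)^Ne^{-\theta^3Nd/64}.$$

Suppose that all rounds before $t$ are safe and that neither $X_t$ nor $Y_t$ occurs. Take a sensor that is not unlucky and has constant type $\sigma_i$ from round $t-L$ to round $t$. Before clipping, $\sigma_iz_i$ receives the increment $\hat T(s)T(s)\xi_i(s)$ in round $s$. For every $u\in[d,L]$, the last $u$ increments sum to more than

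$$\theta u/2-\theta d/4\ge\theta u/4.$$

Assume that $\sigma_iz_i<0$ at the start of round $t$. If $\sigma_iz_i$ was at its maximum at the start of one of the preceding $L$ rounds, let $t-u$ be the last such round. No clipping at the top has occurred since. Hence $u\ge d$ and the last $u$ increments sum to at most $-d$, a contradiction. If it was never at its maximum in these rounds, then $\sigma_iz_i\ge-(d-\frac12)+\theta L/4>0$, again a contradiction.

Only switched or unlucky sensors can thus be wrongly labelled, and round $t$ is safe. The probability that $t$ is the first unsafe round is consequently at most

$$\big(2^\tau+(2\tau)^N\big)\exp(-2^{-14}\theta^5N\tau)\le\exp(-2^{-15}\theta^5N\tau)$$

for large $K(p)$. Summing over rounds and applying (9) proves both claims. □

## 5 Results for Other Environments

### 5.1 The Case of Random Switching

For a fixed number of sensors, random switching destroys the calibration much sooner than a speed-limited adversary with the same average rate. The reason is that it occasionally produces a burst.

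**Corollary 1.** *Fix $N\ge3$, $p$ and $\varepsilon\in(0,1)$, and put $n=\lceil N/2\rceil$. Suppose that every sensor switches independently with probability $\lambda$ in each round. For all small $\lambda$, the guarantees of Theorem 1 can be met, on blocks of $O(\ln^2(1/\lambda))$ rounds, up to round $\lambda^{-n+\varepsilon}$. If the truths are independent fair signs and all accuracies equal $p$, every scheme errs with probability at least $1/2-\varepsilon$ in each round after $\lambda^{-n-\varepsilon}$.*

**Proof:** Apply Theorem 1 with $\varepsilon/2$, $k=n-1$, $\gamma=1/N$ and $D=\lceil\ln^2(1/\lambda)\rceil$. By (5), its horizon exceeds $\lambda^{-n}$. The probability that the speed limit is violated by round $t=\lambda^{-n+\varepsilon}$ is at most $t(ND\lambda)^n\to0$. Until a violation, the process coincides with the admissible environment that freezes all types just before it. This proves the first claim.

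For the second, reveal the noise, the signs $T(s)\sigma_1(s)$ and the vectors $\sigma_1(s)\sigma(s)$. These determine the readings. About the set $B$ of sensors that switch in a round, they disclose only the unordered pair $\{B,B^c\}$. Given these pairs, the signs $\sigma_1(s)\sigma_1(s-1)$ are independent. The expected absolute value of each conditional mean is

$$1-2\sum_{\{B,B^c\}}\min\big(\Pr(B),\Pr(B^c)\big)\le1-2\lambda^n(1-\lambda)^{N-n}\le1-\lambda^n.$$

As in Lemma 4, $\mathbb E[\hat T(t)T(t)]\le(1-\lambda^n)^t$, which proves the claim. □

### 5.2 The Case of Gradual Drift and Dependent Sensors

We now replace the model of Section 2 by a general one. Each state $a$ in a space $\Omega$ specifies a joint law $P_a$ of the truth $T\in\{\pm1\}$ and the vector of readings $x$. The readings may be dependent and need not be binary. We assume the following.

1. $\Omega$ is a compact metric space in which any two points are joined by a path whose length equals their distance.
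2. There is an isometric involution $a\mapsto a^*$ without fixed points. The *mirror* law $P_{a^*}$ is the law of $(-T,x)$ under $P_a$.
3. The readings have positive densities $q_a=q_{a^*}$. Moreover, $\sup_x|\ln q_a(x)-\ln q_b(x)|\le w(\operatorname{dist}(a,b))$, where $w$ is nondecreasing, is bounded by $H$, and tends to zero at zero.
4. The readings have the same law in states $a$ and $b$ only if $b\in\{a,a^*\}$.

The initial state is known. Before each round, the environment may move the state by a distance at most $v$, using the whole past. The pair $(T,x)$ is then drawn from the current law.

One example consists of $N\ge4$ conditionally independent binary sensors and a uniformly random truth. Their correctness probabilities range over a compact subinterval of $(0,1)$ centred at $1/2$, and at least three of them are a fixed distance from $1/2$ at any time. Distance is the length of the shortest path within this set.

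Put $C_\alpha(a,b)=-\ln\int q_a^{1-\alpha}q_b^\alpha$. This function is continuous and takes values in $[0,H]$. For 1-Lipschitz paths $\varphi,\psi$ on a common interval, let

$$J(\varphi,\psi)=\max_{0\le\alpha\le1}\int C_\alpha(\varphi(s),\psi(s))\,ds.$$

Call the pair a *reversal* if the paths start at the same point and end at mirror points. Let $A$ be the infimum of $J$ over all reversals.

**Theorem 4.** *Under assumptions 1–4, $0<A<\infty$. For every $\varepsilon>0$ and all sufficiently small $v$:*

*(a) Some scheme, in every environment and each round $t\le e^{(A-\varepsilon)/v}$, estimates the current state within distance $\varepsilon$ with probability at least $1-\varepsilon$.*

*(b) In some environment, every scheme gets $T(t)$ wrong with probability at least $1/2-\varepsilon$ in each round $t\ge e^{(A+\varepsilon)/v}$.*

**Proof:** Let $\Delta=\min_a\operatorname{dist}(a,a^*)>0$. For $0<\delta\le\Delta/2$, let $\kappa(\delta)$ be the minimum of $C_{1/2}(a,b)$ over pairs with $b$ at distance at least $\delta$ from both $a$ and $a^*$. By compactness and assumption 4, $\kappa(\delta)>0$.

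In a reversal, the distance between the paths lies in $[\Delta/4,\Delta/2]$ for a time at least $\Delta/8$. Thus $A\ge\Delta\kappa(\Delta/4)/8>0$. A constant path and a shortest path to its mirror show that $A<\infty$.

*Part (a).* We may assume $\varepsilon<A$. Put

$$\delta=\min\Big(\frac\varepsilon2,\frac\varepsilon{4H},\frac\Delta{20}\Big),\qquad M=\max\Big(\delta,\frac{11A}{\kappa(\delta)}\Big),\qquad\eta=\min\Big(\frac\varepsilon2,\frac{\delta\kappa(\delta/2)}4\Big).$$

Choose $\zeta\in(0,\delta]$ with $Mw(\zeta)\le\eta/4$. By the Arzelà–Ascoli theorem, the 1-Lipschitz paths $[0,M]\to\Omega$ have a finite $\zeta$-net $\mathcal N$ in the uniform metric. We take it to be closed under mirroring. It does not depend on $v$.

Identify the last $W=\lfloor M/v\rfloor$ rounds with the grid of spacing $v$ ending at $M$. The scheme simulates the rounds $t\le0$ from the initial state, and begins with the constant fit. In each round it finds a path $\psi\in\mathcal N$ of maximum likelihood. Of $\psi$ and its mirror, it keeps the one that is within $\Delta/2$ of the previous fit in more shared rounds. It outputs the endpoint of that path.

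The true states in a window extend to a 1-Lipschitz path. Let $\varphi\in\mathcal N$ be within $\zeta$ of it. To bound $J(\varphi,\psi)$, first fix a pair from $\mathcal N$ and its optimal $\alpha$. In each round, multiply $(q_{\psi(s)}/q_{\varphi(s)})^\alpha$ by the indicator that the true state is within $\zeta$ of $\varphi(s)$. This factor has conditional mean at most $\exp\big(w(\zeta)-C_\alpha(\varphi(s),\psi(s))\big)$. If the fixed pair is the one that occurs, the product of the factors is at least 1. Markov's inequality, convergence of Riemann sums and a union bound give, for small $v$,

$$\Pr\big(J(\varphi,\psi)\ge y\big)\le|\mathcal N|^2e^{-(y-\eta/2)/v}. \tag{11}$$

Hence, with probability tending to 1, we have $J(\varphi,\psi)<A-\varepsilon/2$ in every window up to round $e^{(A-\varepsilon)/v}$. We work on this event.

The path $\psi$ cannot be within $\delta$ of $\varphi$ at one time and within $\delta$ of $\varphi^*$ at another. Otherwise, restrict both paths to the interval between these times, reversing time if necessary. At each end, hold $\varphi$ still and extend $\psi$ by a path of length at most $\delta$. This produces a reversal of cost less than $A-\varepsilon/2+2\delta H\le A$, which is impossible.

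For small $v$, at most $A/(v\kappa(\delta))\le W/10$ grid points have $\psi$ at distance $\delta$ or more from both $\varphi$ and $\varphi^*$. One version of the fit, which we call correct, is therefore within $2\delta$ of the true state in at least nine tenths of the rounds. Consecutive correct versions are within $4\delta<\Delta/2$ of each other in more than half of their shared rounds. In those rounds, the mirrored version is at distance at least $\Delta-4\delta>\Delta/2$. By induction, the scheme always keeps the correct version.

Finally, fix $t$. By (11), its window satisfies $J(\varphi,\psi)<\eta$ with probability tending to 1. Then $\psi(M)$ is within $\delta$ of $\varphi(M)$ or its mirror. Indeed, otherwise its distance from both would be at least $\delta/2$ throughout $[M-\delta/4,M]$, giving $J\ge\eta$. The output is thus within $2\delta\le\varepsilon$ of the true state.

*Part (b).* Take a reversal with $J<A+\varepsilon/2$. Prepend to both paths a common path from the initial state $a_0$. Append to $\varphi$ a path back to $a_0$, and to $\psi$ the mirror of that path. These additions cost nothing. Now $\varphi$ is a loop at $a_0$, while $\psi$ runs from $a_0$ to $a_0^*$.

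Sample the paths at spacing $v$, holding them constant after their end, to obtain epochs of $n=O(1/v)$ rounds. In epoch $r$, draw a fair sign $\omega_r$. Follow $\varphi$ if $\omega_r=1$ and $\psi$ otherwise, and mirror the path if $\omega_1\cdots\omega_{r-1}=-1$. Mirroring negates the truth and leaves the readings unchanged. Lemma 4 therefore applies, with $I=(J+o(1))/v$ and $H\sqrt{2n}=o(1/v)$. Its bound tends to $1/2$ uniformly for $t\ge e^{(A+\varepsilon)/v}$. □

If $a\mapsto P_a$ is also continuous in total variation, part (a) gives nearly optimal decisions. Apply the Bayes rule of the previous round's estimate. Its excess error is at most twice the total variation distance between the estimated and the true law.

## 6 Conclusion

Identifying unreliable sensors without the ground truth does not require that truth continue to prevail. Under a speed limit, one calibration supports accurate fusion for an exponentially long time, even if every sensor becomes a liar. It cannot do so forever. We have determined the exponent at which it fails in the limit of slow change, attained that exponent in polynomial time, and shown that a team of Tsetlin automata attains its order when $N/k$ is large.

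Our results concern exponents, and the constants and polynomial degrees in Theorem 1 are large. Three questions remain open. Can a team of simple automata attain the constant $C/8$? What is the exponent under random switching when $\lambda$ is fixed and $N\to\infty$? How does the law change when the truth takes more than two values?
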